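\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath,latexsym}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand\Z{{\mathbb Z}}
\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\E{{\mathbb E}}
\newcommand\PP{{\mathbb P}}
\newcommand\eps{\varepsilon}
\newcommand\pf{\noindent{\bf Proof.} }
\newcommand\fin{\hfill$\Box$\medskip}

\title{Quasiconformal rigidity of random plane waves and identification of their deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\paragraph{Abstract}
Let $X$ be a centered stationary Gaussian field on the plane whose spectral measure is carried by the unit circle, with a density bounded between two positive constants. The isotropic case is Berry's random wave. We prove that almost every realization is rigid: any solution of $\Delta F+F=0$ on the plane that is obtained from $X$ by a quasiconformal deformation is obtained from $X$ by a rigid motion. Hence, for an unknown quasiconformal map $\theta$, the excursion sets of one realization of $X\circ\theta$, observed exactly, at all levels and on the whole plane, determine $X$ up to a rigid motion. They determine $\theta$ up to this motion and a sliding along level lines. Among the quasiconformal $\mathcal C^2$-diffeomorphisms that are gradients of convex functions, they determine $\theta$ up to a translation. Two independent realizations determine any quasiconformal $\theta$ up to a rigid motion.
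\vspace{1cm}

A deformed field $X_\theta=X\circ\theta$ is a stationary random field $X$ seen through an unknown change of coordinates $\theta$. The model describes a texture drawn on a curved surface, or the cosmic microwave background displaced by gravitational lensing, in which case $\theta(x)=x+\nabla V(x)$ for some potential $V$ \cite{HO02}. In both situations there is only one image, and one would like to undo the deformation from this image alone.

The model goes back to Sampson and Guttorp \cite{SG92}, who worked with repeated observations. Estimation from one realization is studied in \cite{GP00}, \cite{CM03}, \cite{AS08} and \cite{AC09}. In particular, Anderes and Chatterjee \cite{AC09} recover a smooth planar deformation of a non-differentiable isotropic field by quadratic variations; the information comes from the roughness of the field. For smooth fields, level curves give access to linear deformations \cite{C87}, \cite{B18}, \cite{ADD25}. Our starting point is the work of Fournier \cite{F18}, who treats nonlinear deformations of smooth fields through the topology of excursion sets. She assumes that the \emph{mean} Euler characteristics of some excursion sets are known, and she computes the complex dilatation of $\theta$ at each point, up to conjugation. The problem of working with a single realization is addressed there for spiral deformations only.

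We consider this problem for the random plane wave of Berry \cite{Be77}, and for all quasiconformal deformations, that is, under the bounded distortion hypothesis of \cite{F18} with no smoothness assumption. The field is analytic, so there is no roughness to measure. What survives the deformation is the way in which excursion sets are nested, and the levels at which their topology changes. The question is whether these data retain the Euclidean geometry of the realization. One could expect that they do not, since the local topology of random waves is very flexible \cite{CS19}.

The answer is nevertheless positive, and we know of no earlier result of this kind for a smooth planar field. A one-dimensional relative is Clark's question on the time warpings that keep a signal band-limited, see \cite{X24}. Quasisymmetric rigidity has also been proved for a fractal random object, the Brownian sphere \cite{MT26}, by different methods.

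Our proof starts from a very rare place where $X$ is close to the radial wave $J_0$, with a small prescribed perturbation. An extremal property of $J_0$ forces a competing wave to be close to $J_0$ too. The critical values along two rings then control the first Fourier--Bessel coefficients of the difference of the two waves. For the other coefficients, we borrow the central index of Wiman and Valiron from the theory of entire functions \cite{H74}. It gives a thin region where the difference is tiny and has a constant sign. A local maximum in this region would change its height, but by too little to reach another available critical value. The local maxima are produced by a barrier argument in the manner of Nazarov and Sodin \cite{NS16}, and the critical values are separated by Yomdin's quantitative Sard theorem \cite{Y83}.

There are four results. Theorem \ref{rigid}, proved in Sections \ref{secdet} and \ref{secprob}, states that random plane waves, isotropic or with a directional spectrum bounded above and below, are almost surely rigid under quasiconformal deformations. Theorem \ref{general} describes exactly what one realization of $X_\theta$ says about a quasiconformal $\theta$. Theorem \ref{gradient} identifies $\theta$ among the quasiconformal $\mathcal C^2$-diffeomorphisms with a convex potential. Theorem \ref{two} identifies any quasiconformal $\theta$ from two independent realizations. These are uniqueness statements for exact observations on the whole plane and at all levels. We give no estimation rate.

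\section{Notations and assumptions}
\label{secnota}

We identify $\R^2$ with $\C$ and write $x\cdot y$ for the scalar product. A \emph{rigid motion} is an orientation-preserving isometry. A \emph{wave} is a real solution of $\Delta f+f=0$ on $\R^2$; no growth condition is imposed. Every wave has an expansion
\[
f=\sum_{m\in\Z}f_m e_m,\qquad e_m(re^{i\varphi})=J_{|m|}(r)e^{im\varphi},\qquad f_{-m}=\overline{f_m},
\]
which converges locally uniformly with all its derivatives. We have $f_0=f(0)$, and $f_1=0$ if and only if $\nabla f(0)=0$. The function $e_m$ and all its partial derivatives are bounded by 1, and its first derivatives are combinations of $e_{m\pm1}$ with coefficients of modulus $1/2$. We write $|f|_{\mathcal H}^2=\sum|f_m|^2$. The corresponding Hilbert space of waves has reproducing kernel $J_0(|x-y|)$.

We use the following properties of Bessel functions \cite{W44}.
\begin{itemize}
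\item[(B1)] $|J_m(r)|\le (r/2)^m/m!$, and $J_m(r)=(1+O(1/m))(r/2)^m/m!$ for bounded $r$.
\item[(B2)] $|J_m(r)|\le\exp(r\sinh\beta-m\beta)$ for all $\beta\ge0$.
\item[(B3)] If $m=r\cosh\alpha$, with $\alpha$ in a compact subset of $(0,\infty)$, then
\[J_m(r)=(2\pi m\tanh\alpha)^{-1/2}\exp(r\sinh\alpha-m\alpha)\,(1+O(1/m)).\]
\item[(B4)] $J_m(r)\ge c\,m^{-1/3}$ for $m\le r\le m+1$ and $m$ large.
\item[(B5)] The positive critical points $r_1<r_2<\cdots$ of $J_0$ are nondegenerate. The values $1,J_0(r_1),J_0(r_2),\dots$ are distinct, and $J_0(r_1)=\min J_0$. By Siegel's theorem, $J_m(r_k)\ne0$ for $m\ge2$. Hence $|J_m(r_k)|\ge c_k(r_k/2)^m/m!$ for $m\geq2$.
\end{itemize}

A \emph{deformation} is a quasiconformal homeomorphism of $\R^2$; in particular it preserves orientation. Deformations form a group. An orientation-preserving diffeomorphism $\Phi$ is $K$-quasiconformal when the ratio of the singular values of its Jacobian matrix $D\Phi$ is at most $K$. Every $K$-quasiconformal map is quasisymmetric \cite[Chapter 3]{AIM09}: with $\eta(t)=C_K\max(t^K,t^{1/K})$,
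\begin{equation}
\label{qs}
|x-y|\le t|x-z|\quad\Longrightarrow\quad|\Phi(x)-\Phi(y)|\le\eta(t)\,|\Phi(x)-\Phi(z)|.
\end{equation}

The assumption on the underlying field is called \textbf{(W)}:
\[
\left\{
\begin{aligned}
&X\text{ is continuous, centered, Gaussian and stationary},\\
&\E[X(0)X(x)]=\frac1{2\pi}\int_0^{2\pi}\cos(x\cdot e^{i\omega})\,w(\omega)\,d\omega,\\
&w\text{ is $\pi$-periodic and }0<\inf w\le\sup w<\infty.
\end{aligned}
\right.
\]
The realizations of $X$ are waves. The field is ergodic, since its spectral measure has no atom (Fomin--Grenander--Maruyama theorem, see \cite{NS16}). For $w=1$ we get Berry's wave, which satisfies the assumptions of \cite{F18} after a dilation. In that case the coefficients $(X_m)_{m\ge0}$ are independent standard Gaussian variables, real for $m=0$ and complex otherwise. In general, the variance of a linear functional of $X$ lies between $\inf w$ and $\sup w$ times its variance for Berry's wave.

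\section{When is a deformed wave still a wave?}
\label{secmain}

\begin{thm}
\label{rigid}
Let $X$ satisfy \textbf{(W)}. Almost surely, for every wave $F$ and every deformation $\Phi$ such that $F\circ\Phi=X$, there is a rigid motion $\rho$ such that $F\circ\rho=X$.
\end{thm}

The exceptional event does not depend on $F$ and $\Phi$, which may thus depend on the realization. If $F$ solves $\Delta F+k^2F=0$ for some $k>0$, the theorem applies to $F(\cdot/k)$ and $\rho$ becomes a similarity.

\begin{ex}
Some waves are not rigid. The waves $\cos x_1+\cos(x\cdot e^{i\omega})$, $0<\omega\le\pi/2$, are linear deformations of one another, and no two of them are congruent.
\end{ex}

\begin{ex}
Let $X$ be a Mat\'ern field of smoothness $\nu>2$ and let $g\ne0$ be smooth with compact support. With positive probability, $|\nabla X|>\max|\nabla g|$ on the support of $g$. The flow of $-g\,\nabla(X+tg)/|\nabla(X+tg)|^2$, $0\le t\le1$, then gives a deformation $\Phi$ with $(X+g)\circ\Phi=X$. The laws of $X+g$ and $X$ are equivalent, so no almost sure property distinguishes this field from its deformation.
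\end{ex}

We now describe the realizations for which rigidity will be proved. We say that $x$ is a \emph{peak site} of $f$ if the Hessian matrix satisfies $f''\le-I_2$ on $\overline B(x,1)$ and if
\[f(x)\ge1+\max\{f(y):|y-x|=1/20\}.\]
For an integer $M$, we consider the radial segments
\[\Sigma(M,\varphi)=\{se^{i\varphi}:|s-4M/5|\le M^{1/8}\}.\]

\begin{defn}
\label{defanch}
Let $n\ge16$ be a power of $2$ and let $N=n+7$. Set $\sigma_0=\sigma_n=1$, $\sigma_{n-7}=n^{-11}$, and $\sigma_m=0$ for the other $m\ge0$. A wave $f$ is $n$-anchored if the following conditions hold.
\begin{itemize}
\item[(A1)] $f_1=0$, and $|f_m-\sigma_m|\le n^{-3n}$ for $0\le m\le N$.
\item[(A2)] $|f(x)|\le2\log(n+|x|)$ for all $x$.
\item[(A3)] For every integer $M\ge3n/2$ and every $\varphi$, there is a peak site of $f$ at distance at most $1/20$ from $\Sigma(M,\varphi)$.
\item[(A4)] For every integer $M\ge3n/2$, we have $|f(p)-f(q)|>e^{-\sqrt M}$ whenever $p$ and $q$ are critical points of $f$ such that
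\begin{equation}
\label{pairs}
0.7M\le|p|\le0.9M,\qquad|q|\le\exp(M^{1/4}),\qquad|p-q|\ge1/2.
\end{equation}
\end{itemize}
\end{defn}

\begin{prop}
\label{propdet}
For every $K\geq1$ there is $n_0(K)$ with the following property. If $f$ is $n$-anchored with $n\ge n_0(K)$, if $F$ is a wave and if $F\circ\Phi=f$ with $\Phi$ $K$-quasiconformal, then $F\circ\rho=f$ for a rigid motion $\rho$.
\end{prop}

\begin{prop}
\label{propprob}
Let $X$ satisfy \textbf{(W)}. For every large enough power $n$ of $2$, almost surely some translate of $X$ is $n$-anchored.
\end{prop}

\noindent{\bf Proof of Theorem \ref{rigid}.}
Almost surely, the conclusion of Proposition \ref{propprob} holds for all these $n$ at once. If $\Phi$ is $K$-quasiconformal, we apply Proposition \ref{propdet} to a translate of $X$ that is $n$-anchored with $n\ge n_0(K)$.\fin

\section{Rigidity of an anchored wave}
\label{secdet}

This section is deterministic and proves Proposition \ref{propdet}. Translating $F$, we assume that $\Phi(0)=0$. We may still rotate $F$ about the origin, and change $\Phi$ accordingly.

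Let $\eps>0$ be a small absolute constant, to be fixed in Lemma \ref{lemlow}. We choose two local maximum points $a$ and $b$ of $J_0$ with
\[a\ge r_1/\eps,\qquad b\ge4a.\]
The letter $A$ denotes constants that depend on nothing, not even on $\eps$. The constants $c$, $C$ and those in $O(\cdot)$ may depend on $K$, $a$ and $b$, and $n$ is large in terms of these. A disc is \emph{fixed} if it does not depend on $n$. A quantity is \emph{negligible} if it is bounded by $C^n/n!$.

\subsection{First bounds on $F$}

\begin{lem}
\label{lemfirst}
We have $|\Phi(x)|+|\Phi^{-1}(x)|\le C(1+|x|)^K$. For a suitable $A$, both $f$ and $F$ belong to the convex and rotation-invariant class $\mathcal G$ of the waves $g$ such that
\[
g_0=f_0,\quad g_1=0,\quad|g_mJ_m(r_1)|\le AJ_n(r_1)\ \ (2\le m\le n),\quad|g_m|\le\sqrt m\ \ (m>n).
\]
\end{lem}

\pf
The number $f_mJ_m(m)$ is a Fourier coefficient of $f$ on the circle of radius $m$. Thus (A2) and (B4) give $|f_m|\le\sqrt m$ for $m>n$, and $f\in\mathcal G$ by (A1). By (B1) and (B5), for every $g\in\mathcal G$,
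\begin{equation}
\label{close}
g-f_0e_0\text{ is negligible in }\mathcal C^4\text{ norm on every fixed disc.}
\end{equation}

The first zero of $J_0$ lies in $(2,3)$, and $J_0(3)<0$. So $f>0$ on $\overline B(0,2)$ and $f<0$ on the circle of radius 3. Since $F$ has mean zero on a circle of radius less than 3, there is a point with $|x|=2$ and $|\Phi(x)|\le3$. Moreover, $\Phi(\overline B(0,3))$ is not contained in $B(0,2)$. Indeed, $F/e_0$ satisfies the maximum principle in $B(0,2)$, whereas $F(0)>0$ and $F<0$ on the boundary of $\Phi(B(0,3))$. These two facts and (\ref{qs}) give the bounds on $\Phi$ and $\Phi^{-1}$. Hence $|F(x)|\le C\log(n+|x|)$, and $|F_m|\le\sqrt m$ for $m>n$ as above.

The origin is a local maximum of $f$, hence of $F$, so that $F_0=f_0$ and $F_1=0$. On the annulus $||x|-r_1|\le1/n$, (A1) and (B1) give $|f-e_0|\le AJ_n(r_1)$. On the rest of a fixed disc, $e_0\ge J_0(r_1)+cn^{-2}$. Therefore $f\ge J_0(r_1)-AJ_n(r_1)$ on every fixed disc, for $n$ large. It follows that $F-J_0(r_1)+AJ_n(r_1)$ is nonnegative on the circle of radius $r_1$. Its mean on this circle is
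\[(f_0-1)J_0(r_1)+AJ_n(r_1)\le2AJ_n(r_1).\]
The Fourier coefficients of a nonnegative function are bounded by its mean, which gives the bound on $F_mJ_m(r_1)$.\fin

\subsection{Critical points on two rings}

For $r\in\{a,b\}$ and a wave $g$, we set $\hat g_r(m)=g_mJ_{|m|}(r)/J_n(r)$. If $g\in\mathcal G$, then (B1) and (B5) yield
\begin{equation}
\label{hat}
|\hat g_r(m)|\le A\eps^{n-m}\ \ (2\le m<n),\qquad|\hat g_r(m)|\le2\sqrt m\,\Big(\frac r{2n}\Big)^{m-n}\ \ (m>n).
\end{equation}
Consequently, the sum in the convex functional
\[d_r(g)=|g_n-1|+\sum_{m\ge2,\ m\ne n}(1+m/n)^2\,|\hat g_r(m)|\]
is at most $A\eps$ on $\mathcal G$. By (A1), $d_r(f)=O(n^{-4})$.

We fix $\kappa\in(0,1)$ such that $J_0''<0$ on $[r-\kappa,r+\kappa]$, and we call $\mathcal R_r$ the ring $||x|-r|\le\kappa$. Let $g\in\mathcal G$. By (\ref{close}), the function $s\mapsto g(se^{i\varphi})$ is strictly concave on this interval. It has its maximum at a point $s_g(\varphi)$, and $s_g-r$ is negligible in $\mathcal C^2$. The curve $s_g(\varphi)e^{i\varphi}$ is the \emph{ridge} of $g$, and we define its profile
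\[U_g(\varphi)=\frac{g(s_g(\varphi)e^{i\varphi})-f_0J_0(r)}{J_n(r)}.\]
By Taylor's formula at $s_g$, the difference $g(s_ge^{i\varphi})-g(re^{i\varphi})$ is $(s_g-r)^2$ times a function bounded in $\mathcal C^2$. It remains negligible after division by $J_n(r)$. Hence
\begin{equation}
\label{profile}
U_g(\varphi)=\sum_{|m|\ge2}\hat g_r(m)e^{im\varphi}+\text{a negligible term in }\mathcal C^2.
\end{equation}

The critical points of $g$ in $\mathcal R_r$ are the points of the ridge where $U_g'=0$. Suppose that $d_r(g)\le\delta$, with $n^{-4}\le\delta\le A\eps$. Then $t\mapsto U_g(t/n)$ is within $A\delta$ of $2\cos t$ in $\mathcal C^2$. So $g$ has exactly $2n$ critical points $p_j(g)$ in $\mathcal R_r$, indexed by $j\in\Z/2n\Z$, and
\begin{equation}
\label{arg}
|\arg p_j(g)-\varphi_j|\le A\delta/n,\qquad\text{where }\varphi_j=\pi j/n.
\end{equation}
They are nondegenerate: maxima for even $j$ and saddles for odd $j$. We denote by $v_r(g)$ the vector $(U_g(\arg p_j(g)))_j$ of normalized critical values.

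\begin{lem}
\label{lemmatch}
After a rotation of $F$, the number $F_n-f_n$ is real, $d_r(F)\le A\eps$ for $r\in\{a,b\}$, and there is an integer $l$ such that
\[v_a(F)=v_a(f),\qquad v_b(F)_j=v_b(f)_{j+2l}\quad\text{for all }j.\]
\end{lem}

\pf
By (\ref{close}) and (B5), a critical point of $f$ or $F$ that lies in a fixed disc and has value $J_0(r)+o(1)$ belongs to $\mathcal R_r$. A point where $F$ reaches its maximum on $\mathcal R_r$ is a local maximum, so it is the image of a local maximum of $f$ in $\mathcal R_r$. Thus $\max U_F=2+o(1)$, and (\ref{profile}) gives $||F_n|-1|\le A\eps$. We rotate $F$ so that $\mathrm{Im}\,F_n=\mathrm{Im}\,f_n$ and $\mathrm{Re}\,F_n>0$. Then $d_r(F)\le A\eps$.

The image of a saddle of $f$ is a critical point of $F$, since the level set through it is not locally an arc. Therefore $\Phi$ maps the points $p_j(f)$ onto the points $p_j(F)$ and preserves the parity of the index.

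We show that it preserves adjacency. Let $p=p_j(f)$ be a maximum, let $p'=p_{j\pm1}(f)$, and write $\Phi(p)=p_k(F)$. Fix $\tau\in(0,1)$ with $\eta(\tau)\le1/4$. Let $x$ be the point of the ridge of $f$, between $p'$ and $p$, whose argument is at distance $\tau/n$ from $\varphi_{j\pm1}$. On the arc of ridge from $x$ to $p$ we have $U_f\ge-2\cos\tau-o(1)$. At the saddles of $f$ in $\mathcal R_r$, hence also at those of $F$, the profile equals $-2+o(1)$. So the image of this arc meets neither the radial segments of $\mathcal R_r$ through $p_{k\pm1}(F)$ nor the boundary of $\mathcal R_r$. Besides, $F(\Phi(x))=f(x)$ and (\ref{close}) give $|\Phi(x)|=r+o(1/n)$. It follows that $|\Phi(x)-\Phi(p)|\le4r/n$. Since $|x-p'|\le\tau|x-p|$, we deduce from (\ref{qs}) that $|\Phi(x)-\Phi(p')|\le r/n$. The saddle $\Phi(p')$ is thus within $5r/n$ of $p_k(F)$, and it is one of the points $p_{k\pm1}(F)$.

The induced map on indices is therefore $j\mapsto\pm j+2l_r$. By (\ref{qs}), an arc of ridge between consecutive critical points has an image of diameter $O(1/n)$. So the sign is the winding number about 0 of the image of the ridge, which is $+1$. A last rotation by a multiple of $2\pi/n$ leaves $F_n$ unchanged and makes $l_a=0$.\fin

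\subsection{Coefficients of low order}

From now on, $h=F-f$. Thus $h_0=h_1=0$, $h_n$ is real, and $|h_m|\le2\sqrt m$ for $m>n$. We set
\[\Lambda=\max_{m\ge0}2^{-m}|h_m|.\]

\begin{lem}
\label{lemlow}
We have $|h_m|\le\Lambda/2$ for $0\le m\le3n/2$.
\end{lem}

\pf
We endow $\R^{2n}$ with the norm $|v|^2=\frac1{2n}\sum v_j^2$, and we set
\[
P_r(\varphi)=\sum_{|m|<2n}\hat h_r(m)e^{im\varphi},\qquad S_r=(P_r(\varphi_j))_j,
\]
\[
\|h\|^2=\sum_{r\in\{a,b\}}\sum_{|m|<2n}|\hat h_r(m)|^2,\qquad T=\frac1{J_n(a)}\sum_{m\ge2n}|h_m|\frac{b^m}{m!}.
\]
Note that $T$ is negligible.

\emph{Step 1: sampling on two rings.} The discrete Fourier coefficient of $S_r$ at frequency $n$ is $2h_n$. At frequency $n-k$, for $1\le k<n$, it is
\begin{equation}
\label{alias}
\hat h_r(n-k)+\overline{\hat h_r(n+k)}.
\end{equation}
Since $b\ge4a$, (B1) and (B5) give
\begin{equation}
\label{half}
|\hat h_b(n-k)|\le\tfrac12|\hat h_a(n-k)|,\qquad|\hat h_a(n+k)|\le\tfrac12|\hat h_b(n+k)|.
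\end{equation}
Indeed, the ratios are $(a/b)^k(1+O(1/n))$ for $k\le n/2$ and $O((a/b)^k)$ otherwise. So the moduli of (\ref{alias}) for $r=a$ and $r=b$ add up to at least $\frac12(|\hat h_a(n-k)|+|\hat h_b(n+k)|)$. By Parseval's identity,
\begin{equation}
\label{sampling}
\|h\|\le A(|S_a|+|S_b|).
\end{equation}

\emph{Step 2: variation of the critical values.} If $d_r(f)$ and $d_r(F)$ are at most $\delta\in[n^{-4},A\eps]$, we claim that
\begin{equation}
\label{linear}
|v_r(F)-v_r(f)-S_r|\le A\sqrt\delta\,\|h\|+2T.
\end{equation}
By convexity, (\ref{arg}) holds for $f+th$, $0\le t\le1$. Differentiating the critical values in $t$ gives
\[v_r(F)_j-v_r(f)_j=\int_0^1\frac{h(p_j(f+th))}{J_n(r)}\,dt.\]
The terms of $h$ with $|m|\ge2n$ contribute at most $2T$. For $2\le m<2n$ and $|s-r|\le1/n$, we have $|J_m(s)/J_m(r)-1|\le Cn|s-r|$. So, in the other terms, replacing $|p_j|$ by $r$ costs a negligible multiple of $\|h\|$. Finally, if $I_j$ are the disjoint intervals $|\varphi-\varphi_j|\le A\delta/n$, then
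\[
\frac1{2n}\sum_j\sup_{I_j}|P_r-P_r(\varphi_j)|^2\le\frac{A\delta}{n^2}\int_0^{2\pi}|P_r'|^2\le A\delta\|h\|^2.
\]
This proves (\ref{linear}). We use it with $\delta=A\eps$, and we now fix $\eps$ small enough for the error to be absorbed in (\ref{sampling}). As $v_a(F)=v_a(f)$, we get
\begin{equation}
\label{inverse}
\|h\|\le A\big(|v_b(F)-v_b(f)|+T\big).
\end{equation}

\emph{Step 3: there is no twist between the rings.} This is where $\sigma_{n-7}$ is used. Let $\mu=n^{-11}J_{n-7}(b)/J_n(b)$, which lies between $cn^{-4}$ and $Cn^{-4}$. By (A1), (\ref{hat}), (\ref{profile}) and (\ref{arg}),
\begin{equation}
\label{marker}
v_b(f)_j=2(-1)^j+2\mu\cos((n-7)\varphi_j)+O(n^{-7}).
\end{equation}
Lemma \ref{lemmatch} and (\ref{inverse}) then give $\|h\|=O(n^{-4})$. By the Cauchy--Schwarz inequality and (\ref{hat}), $d_r(F)=O(n^{-7/2})$. So (\ref{linear}) improves to
\[|S_a|+|v_b(F)-v_b(f)-S_b|=O(n^{-23/4}).\]
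Consider the frequency $n-7$. By (\ref{hat}), $\hat h_r(n+7)=O(n^{-13/2})$. Hence (\ref{alias}) gives $\hat h_a(n-7)=O(n^{-23/4})$, and (\ref{half}) gives the same bound for $\hat h_b(n-7)$. The coefficient of $v_b(F)-v_b(f)$ at this frequency is therefore $O(n^{-23/4})$. By (\ref{marker}), it is also equal to
\[\mu\,(e^{-14i\pi l/n}-1)+O(n^{-7}).\]
As $n$ is prime to 7, this has modulus at least $cn^{-5}$ unless $n$ divides $l$. We conclude that $v_b(F)=v_b(f)$.

\emph{Step 4.} Now (\ref{inverse}) reads $\|h\|\le AT$. Since $|J_m(a)|\ge c/m!$, we obtain for $2\le m\le3n/2$
\[
|h_m|\le C\,m!\sum_{k\ge2n}\Lambda\frac{(2b)^k}{k!}\le C\,(2b)^{2n}n^{-n/2}\Lambda\le\Lambda/2.
\]
\fin

\subsection{Coefficients of high order}

The next lemma is an analogue for waves of the Wiman--Valiron approximation \cite{H74}.

\begin{lem}
\label{lemwv}
Let $h\ne0$ be a wave such that $\Lambda=\max_{m\ge0}2^{-m}|h_m|$ is reached at $m=M$, with $|h_M|\le2\sqrt M$. If $M$ exceeds an absolute constant, then $|h|\le e^{-M/100}$ on $B(0,0.81M)$, and there is $\varphi_*$ such that $h$ has no zero within distance $1/10$ of $\Sigma(M,\varphi_*)$.
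\end{lem}

\pf
We have $|h_m|\le2\sqrt M\,2^{m-M}$. The first assertion follows from (B2) with $e^\beta=2.1$, because then $0.81\sinh\beta-\log2<-0.03$.

Let $r=4M/5$, $W=M^{11/20}$ and $|s-r|\le2M^{1/8}$. At $\log 2$, the functions $\sinh$ and $\cosh$ take the values $3/4$ and $5/4$. So (B2) with $\beta=\log2\pm M^{-1/2}$ gives
\[2^m|J_m(s)|\le A\,e^{3s/4}\,e^{-|m-M|/\sqrt M}.\]
The terms with $||m|-M|>W$ thus contribute at most $A\Lambda e^{3s/4}\sqrt M\exp(-M^{1/20})$ to $h(se^{i\varphi})$. We set
\[P(\varphi)=\sum_{||m|-M|\le W}h_mJ_{|m|}(r)e^{im\varphi},\qquad H=\max|P|.\]
By (B3), $H\ge|h_M|J_M(r)\ge A^{-1}\Lambda M^{-1/2}e^{3r/4}$.

For $|m-M|\le W$, the exponent in (B3) has derivative $\sinh\alpha=3/4+O(W/M)$ with respect to the radius. Hence
\[J_m(s)=J_m(r)\,e^{3(s-r)/4}\,\big(1+O(M^{1/8}W/M)\big).\]
By the Cauchy--Schwarz inequality and Parseval's identity, the moduli of the coefficients of $P$ add up to $O(\sqrt W H)$. Since $M^{1/8}W^{3/2}/M=M^{-1/20}$, we get, uniformly in $s$ and $\varphi$,
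\[e^{-3(s-r)/4}\,h(se^{i\varphi})=P(\varphi)+o(H).\]
Choose $\varphi_*$ with $|P(\varphi_*)|=H$. Bernstein's inequality gives $|P'|\le2MH$, so $|P(\varphi)|\ge H/2$ for $|\varphi-\varphi_*|\le1/(4M)$. Thus $h(se^{i\varphi})\ne0$ for these $s$ and $\varphi$, which cover the required neighbourhood.\fin

\noindent{\bf Proof of Proposition \ref{propdet}.}
We must show that $h=0$. Otherwise, by Lemma \ref{lemlow}, $\Lambda$ is reached at some $M>3n/2$, and Lemma \ref{lemwv} applies. By (A3), there is a peak site $x$ of $f$ such that $0<|h|\le e^{-M/100}$ on the disc $D=\overline B(x,1/20)$. The maxima of $f$ and $F$ on $D$ are reached at interior points $p$ and $p'$. Since $h$ has a constant sign on $D$,
\[0<|F(p')-f(p)|\le e^{-M/100}.\]
The point $q=\Phi^{-1}(p')$ is a local maximum of $f$ with $f(q)=F(p')$, so $q\ne p$. As $p$ is the only critical point of $f$ in $B(x,1)$, we have $|p-q|\ge1/2$. By Lemma \ref{lemfirst}, $|q|\le CM^K\le\exp(M^{1/4})$. This contradicts (A4).\fin

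\section{Existence of an anchored translate}
\label{secprob}

We now prove Proposition \ref{propprob}. Constants depend only on $w$. Let $Z=\sum_{|m|>N}X_me_m$. By the comparison of variances in Section \ref{secnota}, the Cameron--Martin space of $Z$ is
\[\mathcal H_N=\{g\text{ wave}:g_m=0\text{ for }|m|\le N,\ |g|_{\mathcal H}<\infty\},\]
with a norm equivalent to $|\cdot|_{\mathcal H}$ uniformly in $N$. The covariance of $Z$ is dominated by a multiple of that of Berry's wave. We shall use three consequences of standard Gaussian inequalities \cite{Bo98}.
\begin{itemize}
\item[(G1)] (Anderson, Fernique) $\PP(\|Z\|_{\mathcal C^5(B(x,1))}>t)\le Ce^{-ct^2}$ for all $x$.
\item[(G2)] (Cameron--Martin) $\PP(Z\in g+E)\ge\exp(-C|g|_{\mathcal H}^2)\,\PP(Z\in E)$ for $g\in\mathcal H_N$ and $E$ a symmetric Borel set.
\item[(G3)] (Concentration) If a measurable functional $S$ is $\ell$-Lipschitz along $\mathcal H_N$, then $\PP(|S(Z)-\E S(Z)|\ge t)\le2\exp(-ct^2/\ell^2)$.
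\end{itemize}
We fix coefficients $f_0,\dots,f_N$ satisfying (A1) and set $Y=\sum_{|m|\le N}f_me_m+Z$. The deterministic part is bounded in $\mathcal C^5(\R^2)$ by an absolute constant. All the estimates below are uniform in these coefficients. By (G1) and a sum over $x\in\Z^2$, $Y$ satisfies (A2) with probability tending to 1 as $n\to\infty$.

\begin{lem}
\label{lempeaks}
$Y$ satisfies (A3) with probability tending to 1.
\end{lem}

\pf
We use a rotation-invariant norm on $\mathcal C^2(\overline B(0,1))$. Let $\Psi(g)$ be the minimum of 1 and of the distance from $g$ to the functions for which 0 is not a peak site. We first show that
\begin{equation}
\label{meanpeak}
\E\,\Psi(Y(x+\cdot))\ge c\qquad\text{for }|x|\ge1.1\,n.
\end{equation}
Let $\beta\ge0$ be a nonzero smooth function supported in $[-1/10,1/10]$, and let
\[g(y)=\int\cos\big((y-x)\cdot e^{i\omega}\big)\,\beta(\omega-\arg x-\pi/2)\,d\omega.\]
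Up to a rotation, $g(x+\cdot)$ does not depend on $x$. Its gradient vanishes at 0 and its Hessian is negative definite on $\overline B(0,1)$. By the Jacobi--Anger expansion,
\[g_m=\frac12\sum_\pm(\pm i)^{|m|}\int\exp(\mp i\,x\cdot e^{i\omega}-im\omega)\,\beta(\omega-\arg x-\pi/2)\,d\omega.\]
In particular $|g|_{\mathcal H}\le C$. For $|m|\le N$, the derivative of the phase has modulus at least $|x|\cos(1/10)-N\ge|x|/20$, and two integrations by parts give $g_m=O(n^{-2})$. So the projection $\tilde g$ of $g$ on $\mathcal H_N$ is within $O(1/n)$ of $g$ in $\mathcal C^2(\R^2)$.

By (G1), there is a constant $t$ such that $\PP(\|Z\|_{\mathcal C^2(B(x,1))}\le t)\ge1/2$. If the constant $\lambda$ is large enough, then $\Psi(Y(x+\cdot))=1$ as soon as $\|Z-\lambda\tilde g\|_{\mathcal C^2(B(x,1))}\le t$. Now (G2) gives (\ref{meanpeak}).

Let $M\ge3n/2$ and $L=\lfloor M^{1/8}\rfloor$, and take points $x_1,\dots,x_L$ with unit spacing on $\Sigma(M,\varphi)$. The variable $S=\sum_k\Psi(Y(x_k+\cdot))$ has mean at least $cL$. The matrix $(J_0(|j-k|))_{j,k\le L}$ has norm $O(\sqrt L)$, since $J_0(t)=O(t^{-1/2})$. So, by interior elliptic estimates, every wave $u$ satisfies
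\[
\sum_k\|u\|_{\mathcal C^2(B(x_k,1))}^2\le C\int_{B(0,2)}\sum_ku(x_k+y)^2\,dy\le C\sqrt L\,|u|_{\mathcal H}^2.
\]
Hence $S$ is $CL^{3/4}$-Lipschitz along $\mathcal H_N$. By (G3), the segment contains no peak site with probability at most $2\exp(-c\sqrt L)$. It remains to sum over $200M$ equally spaced angles and over $M\ge3n/2$.\fin

\begin{lem}
\label{lemsep}
$Y$ satisfies (A4) with probability tending to 1.
\end{lem}

\pf
We use the following case of Yomdin's theorem \cite{Y83}. If $G$ is a real function on the unit ball of $\R^4$ with $\|G\|_{\mathcal C^5}\le1$, and if $0<\delta\le1$, then $G(\{|\nabla G|\le\delta\})$ is covered by $C\delta^{-4/5}$ intervals of length $\delta$.

Fix $M\ge3n/2$, and put $R=\exp(M^{1/4})$ and $\delta=e^{-\sqrt M}$. Let $(p,q)$ satisfy (\ref{pairs}) and let $d=\sup_{m>N}|e_m(p)-e_m(q)|$. We subtract the recurrence relations
\[2m\,e_m(x)=x\,e_{m-1}(x)+\bar x\,e_{m+1}(x)\]
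at $x=p$ and $x=q$. For $N+1<m\le3M$, this gives
\[|(p-q)e_{m-1}(p)+\overline{(p-q)}e_{m+1}(p)|\le CRd,\]
so that $|J_{m-1}(|p|)|$ and $|J_{m+1}(|p|)|$ differ by at most $CRd$. At the index $\lfloor|p|\rfloor$, the Bessel function is at least $cM^{-1/3}$ by (B4). Beyond the index $2M$, it is exponentially small by (B2). Therefore $d\ge cM^{-4/3}R^{-1}\ge4R^{-2}$. So there is $g\in\mathcal H_N$, of the form $\pm\mathrm{Re}\,e_m$ or $\pm\mathrm{Im}\,e_m$, such that $g(p)-g(q)\ge2R^{-2}$.

We cover the set (\ref{pairs}) by $R^C$ balls of $\R^4$ of radius $R^{-3}$ centered in it. On each ball, the function $g$ attached to the center satisfies $g(p)-g(q)\ge R^{-2}$. We write $Y=\tilde Y+\xi g$, where $\xi$ is a Gaussian variable independent of $\tilde Y$, with variance between $c$ and $C$. On the ball, we define
\[G(p,q)=-\frac{\tilde Y(p)-\tilde Y(q)}{g(p)-g(q)}=\xi-\frac{Y(p)-Y(q)}{g(p)-g(q)}.\]
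By (G1), $\|G\|_{\mathcal C^5}\le R^C$ outside an event of probability $Ce^{-cR^2}$. At a pair that violates (A4), we have $|\xi-G|\le R^2\delta$ and $|\nabla G|\le CR^4\delta$. By Yomdin's theorem, after rescaling, $\xi$ then lies in a set that depends only on $\tilde Y$ and has measure at most $R^C\delta^{1/5}$. Summing over the balls, we bound the probability that (A4) fails at $M$ by $\exp(CM^{1/4}-\sqrt M/5)$, which is summable.\fin

\noindent{\bf Proof of Proposition \ref{propprob}.}
Let $\mathcal A_n$ be the Borel set of $n$-anchored waves. For $n$ large, $\PP(Y\in\mathcal A_n)\ge1/2$ for every choice of coefficients satisfying (A1). By the comparison of variances, the conditional law of $(X_0,\dots,X_N)$ given $Z$ is a nondegenerate Gaussian law on $\R\times\C^N$. Hence, given $X_1=0$, the law of $(X_0,X_2,\dots,X_N,Z)$ has a positive density with respect to the product of Lebesgue measure and the law of $Z$. By Fubini's theorem, $\PP(X\in\mathcal A_n\mid\nabla X(0)=0)>0$.

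The weighted Kac--Rice formula \cite[Theorem 6.4]{AW09} extends from continuous to Borel weights by a monotone class argument. It gives
\begin{multline*}
\E\,\#\{p\in[0,1]^2:\nabla X(p)=0,\ X(p+\cdot)\in\mathcal A_n\}\\
=c\,\E\big[|\det X''(0)|\,\mathbf 1_{\mathcal A_n}(X)\bigm|\nabla X(0)=0\big].
\end{multline*}
This is positive, since $X''(0)$ is close to $-I_2/2$ on $\mathcal A_n$. The event that some translate of $X$ lies in $\mathcal A_n$ is thus translation-invariant and of positive probability. By ergodicity, it is almost sure.\fin

\section{Identification of $\theta$ from the observed excursion sets}
\label{secident}

We now suppose that the excursion sets $\{X_\theta\ge u\}$, $u\in\R$, are observed on the whole plane, which amounts to knowing the function $X_\theta$. Neither $\theta$ nor $w$ is known. An \emph{explanation} of the observation is a pair $(F,\tilde\theta)$, made of a wave and a deformation, such that $F\circ\tilde\theta=X\circ\theta$.

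We need some generic properties of $X$. For distinct points $x_1,\dots,x_k$, the Gaussian vector $(X(x_j),\nabla X(x_j))_j$ is nondegenerate. Indeed, a linear relation gives Laurent polynomials $L_j$ such that
\[\sum_jL_j(\zeta)\exp\big(i(\bar x_j\zeta+x_j/\zeta)/2\big)=0\]
on the unit circle, hence on $\C\setminus\{0\}$. Along a generic ray the exponentials have distinct growth rates, so every $L_j$ vanishes. The five first and second derivatives of $X$ at one point also form a nondegenerate vector, since the monomials of degrees 1 and 2 are linearly independent on the circle.

We shall apply Bulinskaya's lemma \cite[Chapter 6]{AW09} in the following form: a $\mathcal C^1$ Gaussian field on a $k$-dimensional manifold, with nondegenerate values in dimension greater than $k$, almost surely has no zero. It shows that, almost surely, the critical points of $X$ are nondegenerate and have distinct values. Moreover, by the ergodic theorem, the distance from $x$ to the set of critical points is almost surely $o(|x|)$ as $|x|\to\infty$.

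\subsection{General case}

A \emph{sliding} of $X$ is a deformation $\psi$ such that $X\circ\psi=X$.

\begin{thm}
\label{general}
Let $X$ satisfy \textbf{(W)}. Almost surely, for every deformation $\theta$, the explanations of $X_\theta$ are exactly the pairs
\[(X\circ\rho^{-1},\ \rho\circ\psi\circ\theta),\]
where $\rho$ is a rigid motion and $\psi$ is a sliding of $X$. Every sliding fixes all the critical points of $X$ and satisfies $\psi(x)=x+o(|x|)$ at infinity.
\end{thm}

\pf
These pairs are explanations. Conversely, we apply Theorem \ref{rigid} to $\Phi=\tilde\theta\circ\theta^{-1}$ and set $\psi=\rho^{-1}\circ\Phi$. A sliding permutes the extrema and the saddles of $X$ and preserves their values, so it fixes each of them. Let $p_0$ be a given critical point and let $p$ be a critical point nearest to $x$. By (\ref{qs}),
\[|\psi(x)-p|\le\eta\big(|x-p|/|p-p_0|\big)\,|p-p_0|=o(|x|).\]
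\fin

\begin{rem}
Nontrivial slidings exist: one may twist a ring of closed level lines around a local maximum, just as the spiral deformations of \cite{F18} twist concentric circles. So one realization cannot identify an arbitrary deformation. The next two results remove this ambiguity in two different ways.
\end{rem}

\subsection{Case of a gradient deformation}

Let $\mathcal L$ be the set of deformations that are $\mathcal C^2$-diffeomorphisms and gradients of convex functions. It contains the weak lensing maps $x+\nabla V(x)$, with $V$ of class $\mathcal C^3$ and $\sup\|V''\|<1$.

\begin{thm}
\label{gradient}
Let $X$ satisfy \textbf{(W)}. Almost surely, if $\theta$ and $\tilde\theta$ belong to $\mathcal L$ and $(F,\tilde\theta)$ is an explanation of $X_\theta$, then $\tilde\theta-\theta$ is constant.
\end{thm}

The proof uses a lemma that prevents ascending paths from escaping to infinity.

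\begin{lem}
\label{lempath}
Almost surely, for all large integers $R$, we have $\|X\|_{\mathcal C^2(B(0,R+2))}\le\log R$, and $\int_\gamma|\nabla X|\,ds\ge c\sqrt R/\log R$ for every $\mathcal C^1$ path $\gamma$ from $B(0,R/2)$ to $\partial B(0,R)$.
\end{lem}

\pf
The first bound follows from Gaussian tails. Let $\delta=R^{-1/4}$, and suppose that $|\nabla X|\le\delta$ along a path of diameter at least 1 in $B(0,R)$. Within a unit disc, this path meets 16 consecutive horizontal lines, or 16 consecutive vertical lines, of the grid of mesh $1/32$. We round the other coordinate to a multiple of $\delta$. This gives 16 points, with mutual distances between $1/32$ and 3, at which $|\nabla X|\le C\delta\log R$. There are $O(R^2\delta^{-16})$ such configurations. By nondegeneracy and compactness, each has probability $O((\delta\log R)^{32})$. The total, $O(R^{-2}\log^{32}R)$, is summable.

Thus, for $R$ large, $\gamma$ contains $cR$ points of $B(0,R)$, at mutual distances at least 1, where $|\nabla X|\ge\delta$. By the bound on $X''$, each of them contributes at least $c\delta^2/\log R$ to the integral.\fin

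\noindent{\bf Proof of Theorem \ref{gradient}.}
We write $\tilde\theta=\rho\circ\psi\circ\theta$, and we first show that the angle $\alpha$ of $\rho$ is zero. Since $\theta$ is a gradient, Green's formula gives
\[I_t(\theta):=\int_0^{2\pi}\theta(te^{i\varphi})e^{-i\varphi}\,d\varphi=\frac1t\int_{B(0,t)}\mathrm{tr}\,D\theta>0.\]
Let $m(t)=\max_{|x|=t}|\theta(x)-\theta(0)|$. For $t/2\le s\le t$, the curve $\theta(\partial B(0,s))$ has length at least $m(t)/\eta(2)$. As $\mathrm{tr}\,D\theta\ge\|D\theta\|$, we get $I_t(\theta)\ge m(t)/(2\eta(2))$. By Theorem \ref{general}, $\tilde\theta=e^{i\alpha}\theta+o(m(t))$ on the circle of radius $t$. Hence $I_t(\tilde\theta)/I_t(\theta)\to e^{i\alpha}$. This ratio is positive, so $\rho$ is a translation. Subtracting a constant from $\tilde\theta$, we may assume that $\tilde\theta=\psi\circ\theta$.

Write $\tilde\theta-\theta=\nabla V$. The equality $X\circ\tilde\theta=X\circ\theta$ means that
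\[u\cdot\nabla V=0,\qquad\text{where }u=\int_0^1\nabla X(\theta+t\nabla V)\,dt.\]
So $V$ is constant along the flow of the $\mathcal C^1$ vector field $u$. The open set $U$ where $V$ is locally constant is therefore invariant under this flow, in both directions of time. On $U$, the field $u$ coincides with $u_0=(\nabla X)\circ\theta$. By uniqueness of orbits, any orbit of $u_0$ that meets $U$ lies in $U$.

Let $p=\theta(z)$ be a local maximum of $X$. Then $\tilde\theta(z)=p$, so that $u(z)=0$ and
\[Du(z)=\tfrac12X''(p)\,(D\theta(z)+D\tilde\theta(z)).\]
This product of a negative definite and a positive definite matrix has negative eigenvalues. So $z$ attracts a neighbourhood under the flow of $u$, and $z\in U$.

It remains to see that almost every orbit $x(t)$ of $u_0$ converges to such a point $z$. If $\theta$ is $K$-quasiconformal, the path $y=\theta(x)$ satisfies
\[\frac d{dt}X(y)=\nabla X(y)\cdot D\theta(x)\nabla X(y)\ge K^{-1}|\nabla X(y)|\,|\dot y|.\]
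By Lemma \ref{lempath}, the forward orbit is bounded. Since $X(y)$ increases and the zeros of $u_0$ are isolated, it converges to one of these zeros. There, the eigenvalues of $Du_0=X''D\theta$ are real and have the signs of those of $X''$. By the stable manifold theorem, the points attracted by saddles or minima form a null set. Hence $U$ is dense and $\nabla V=0$.\fin

\subsection{Case of two realizations}

\begin{thm}
\label{two}
Let $X^1$ and $X^2$ be independent fields satisfying \textbf{(W)}. Almost surely, if $\theta,\tilde\theta$ are deformations and $F^1,F^2$ are waves such that $F^i\circ\tilde\theta=X^i\circ\theta$ for $i=1,2$, then $\tilde\theta=\rho\circ\theta$ for a rigid motion $\rho$.
\end{thm}

\pf
By Theorem \ref{general}, $\tilde\theta\circ\theta^{-1}=\rho_1\circ\psi_1=\rho_2\circ\psi_2$, where $\psi_i$ is a sliding of $X^i$. Let $\sigma=\rho_2^{-1}\circ\rho_1$. At every critical point $p$ of $X^1$, we have $\sigma(p)=\psi_2(p)$, hence $X^2(\sigma(p))=X^2(p)$.

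We condition on $X^1$ and take four of its critical points $p_1,\dots,p_4$. The rigid motions $\sigma$ for which the eight points $p_j,\sigma(p_j)$ are distinct form an open set of dimension 3. By Bulinskaya's lemma, almost surely none of them satisfies the four equations. There are countably many quadruples, and their open sets cover every $\sigma\ne\mathrm{id}$, since such a motion has at most one fixed point. So $\rho_1=\rho_2$, and $\psi=\psi_1=\psi_2$ preserves both fields.

Almost surely, $X^1$ and $X^2$ have no common critical point, and the pair $(X^1,X^2)$ is not constant on any arc. Both facts follow from Bulinskaya's lemma. For the second one, such an arc would meet three horizontal, or three vertical, rational lines, which gives four equations in three unknowns.

The set of fixed points of $\psi$ is closed and nonempty. We show that it is open. Let $\psi(z)=z$ with, say, $\nabla X^1(z)\ne0$. We take analytic coordinates $(s,t)$ centered at $z$ with $s=X^1-X^1(z)$. Near $z$, we have $\psi(s,t)=(s,\psi_s(t))$, and $\psi_s$ is increasing because $\psi$ preserves orientation. The analytic function $X^2(0,\cdot)$ is not constant. So, for some $k\ge1$, $\partial_t^kX^2$ has no zero in a small square $Q$ centered at $z$. By Rolle's theorem, $X^2(s,\cdot)$ takes each value at most $k$ times in $Q$. If $(s,t)$ is close enough to $z$, its first $k$ iterates under $\psi$ stay in $Q$. If we had $\psi_s(t)\ne t$, we would get $k+1$ distinct points with the same $s$ and the same value of $X^2$, which is impossible. Hence $\psi$ is the identity.\fin

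\end{document}
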